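# How Far Beyond Tetrads? The Least Degree of a Structural Constraint in a Recursive Linear Model with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The tetrad representation theorem and its generalizations describe constraints of low degree that a linear structural equation model imposes on measured covariances. We determine, to first order in the exponent, how high the degree may have to go before any polynomial equality constraint appears. We consider recursive models with uncorrelated errors, $n$ measured variables, and any number of latent variables, which may have parents. For all large $n$ we construct such a model whose constraints are the multiples of a single irreducible polynomial of degree $n^{(1/2-o(1))n^2}$. The constant $1/2$ is best possible: every such model that has a constraint has one of degree at most $(2n+1)^{n(n+1)/2}$.

## 1 Introduction

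A *recursive linear structural model* attaches a random variable to each node of a directed acyclic graph, and makes each variable a linear combination of its parents plus an error. We take the errors to be uncorrelated. Of the variables, $n$ are measured and the rest are latent. We place no restriction on the number of latent variables or on their position in the graph.

A *structural constraint* is a nonzero polynomial in the measured variances and covariances that vanishes for all values of the coefficients and error variances. The classical example is the tetrad difference
$$\sigma_{13}\sigma_{24}-\sigma_{14}\sigma_{23}.$$
Spirtes, Glymour, and Scheines (1993) showed that it is a structural constraint exactly when the graph has a suitable choke point. Shafer, Kogan, and Spirtes (1995) extended this to sets of tetrad differences. They described a method of inference in which a finite class of constraints is fixed in advance and then tested, and they predicted that it would work best with a class going beyond tetrads.

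The class has since grown. Sullivant, Talaska, and Draisma (2010) characterized all vanishing minors. Drton, Sturmfels, and Sullivant (2007) found constraints of higher degree for factor analysis. For mixed graphs, which represent latent variables by correlated errors, Drton, Robeva, and Weihs (2020) introduced nested determinants, and van Ommen and Drton (2022) introduced determinants of large matrices with repeated covariances as entries. For bow-free acyclic mixed graphs, van Ommen (2024) bounded the degrees of the latter by an exponential in $n$.

In this paper, we ask how far such an enlargement would have to go merely to contain one constraint of every model that has one. For each such model with $n$ measured variables, take the least degree of a structural constraint, and let $D(n)$ be the supremum of these numbers. We prove that, for an absolute constant $C$ and all large $n$,
$$\left(\frac{n}{C\log^6 n}\right)^{n^2/2}\ \le\ D(n)\ \le\ (2n+1)^{n(n+1)/2}.$$
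Thus $D(n)=n^{(1/2+o(1))n^2}$. The lower bound is the main result. It cannot be reached by factor analysis or by acyclic mixed graphs, since there, as we show in Section 4, the least degree is $2^{O(n^2)}$. We also find the exponent when directed paths have at most $L$ edges, provided $L$ grows faster than every power of $\log n$.

Section 2 concerns path sums alone. It constructs a weighted graph with few nodes in which very many choices of weights give the same path sums. Section 3 turns such a graph into a covariance structure with a single constraint, and proves the upper bound. Section 4 gives the statistical interpretation and the main theorems, and Section 5 returns to model search. Logarithms are natural unless a base is shown.

## 2 Path Sums in a Directed Acyclic Graph

In a directed acyclic graph with weighted edges, the *path sum* $P(u,v)$ is the sum, over the directed paths from $u$ to $v$, of the product of the weights along the path. In particular $P(u,u)=1$.

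A *network* of *height* $H$ is a directed acyclic graph whose nodes have heights in $\{0,\dots,H\}$ and whose edges are of two kinds. A *fixed* edge raises the height by one and carries a complex number. A *free* edge raises the height by two and carries its own unknown. The *inputs* are the nodes of height $0$, and the *outputs* are those of height $H$. The *width* is the largest number of nodes of one height. We write $x$ for the vector of unknowns and $T(x)$ for the matrix of path sums from inputs to outputs.

We want a network for which a system $T(x)=M$ has many solutions. We also want far fewer nodes and fixed edges than free edges. A structural model cannot prescribe a coefficient, and so each node and fixed edge will cost us some covariances in Section 3.

We use standard facts about holomorphic systems with equally many equations and unknowns (Griffiths and Harris 1978, Section 5.2). The *multiplicity* of an isolated solution is the dimension of its local algebra. The solution is *simple* if this dimension is one, that is, if the Jacobian is invertible. Multiplicity is unchanged when we eliminate an unknown that an equation expresses in terms of the others, or multiply the equations by an invertible matrix of functions. Multiplicities multiply when systems in disjoint unknowns are combined. Under a small holomorphic perturbation, an isolated solution splits into nearby isolated solutions of the same total multiplicity. By Sard's theorem these are all simple if the perturbation is a generic constant.

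Our solutions come from Schubert calculus. Identify $\mathbb C^w$ with the polynomials in $t$ of degree less than $w$. For an $r$-dimensional subspace $K$, let $\deg K$ be the set of degrees of its nonzero elements, and let $\operatorname{ord}K$ be the set of their orders of vanishing at $0$. Both are $r$-element subsets of $\{0,\dots,w-1\}$. We compare such subsets term by term after sorting, and we write $\sum I$ for the sum of the elements of $I$. Let $\alpha(I)$ be the partition whose $j$th part is the $j$th largest element of $I$ minus $(r-j)$. Let $V_\alpha$ be the irreducible representation of $GL_r$ with highest weight $\alpha$.

Fix $b\ge1$, and cut the sequence $1,2,4,8,\dots$ into consecutive blocks of $2b$ points. Let $\varphi_i,\psi_i:\mathbb C^w\to\mathbb C^b$ evaluate a polynomial at the first $b$ and the last $b$ points of the $i$th block.

The next lemma adapts the Wronskian argument of Eisenbud and Harris (1983). In place of the Wronskian it uses the folded Wronskian, as Guruswami and Kopparty (2016) do in another setting.

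**Lemma 2.1** *Suppose $2b\le r\le w/2$ and $\ell\ge1$. Let $I$ and $J$ be $r$-element subsets of $\{0,\dots,w-1\}$ with $\sum I-\sum J=\ell b(r-b)$. In the Grassmannian of $r$-dimensional subspaces of $\mathbb C^w$, set*
$$\Omega_\infty=\{K:\deg K\le I\},\qquad \Omega_0=\{K:\operatorname{ord}K\ge J\},$$
$$\Omega_i=\{K:(\varphi_i,\psi_i)\text{ has rank at most }b\text{ on }K\}\qquad(1\le i\le\ell).$$
*Then the following statements hold.*

1. *The intersection of these varieties is finite. Each $K$ in it has $\deg K=I$ and $\operatorname{ord}K=J$, and each $\varphi_i$ has rank $b$ on $K$.*
2. *The dimensions of the local algebras of the intersection add up to the multiplicity of $V_{\alpha(I)}$ in $V_{\alpha(J)}\otimes V_\rho^{\otimes\ell}$, where $\rho$ has $r-b$ parts equal to $b$.*

*Proof.* Let $K$ be in the intersection, with basis $f_1,\dots,f_r$, and set
$$W(t)=\det\bigl(f_j(2^st)\bigr)_{0\le s<r,\ 1\le j\le r}.$$
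A change of basis multiplies $W$ by a nonzero constant. Taking a basis with distinct degrees, and then one with distinct orders, we see from the Vandermonde determinant that $W$ is nonzero, has degree $\sum\deg K$, and has order $\sum\operatorname{ord}K$ at $0$. So the number of its nonzero roots, with multiplicity, is
$$\textstyle\sum\deg K-\sum\operatorname{ord}K\ \le\ \ell b(r-b).\tag{1}$$

At $t=2^a$, with $a$ an integer, the rows of the matrix are the evaluations at $2^a,\dots,2^{a+r-1}$. Suppose $u_i$ of these points lie in block $i$. The corresponding rows have rank at most $b$. Hence the corank of the matrix, and with it the order of $W$ at $2^a$, is at least $\sum_{i\le\ell}\max(u_i-b,0)$.

As $a$ varies, $u_i$ takes each of the values $1,\dots,2b-1$ twice, and takes the value $2b$ exactly $r-2b+1$ times. So block $i$ accounts for
$$b(b-1)+b(r-2b+1)=b(r-b)$$
roots. Equality therefore holds in (1), which forces $\deg K=I$ and $\operatorname{ord}K=J$. If $\varphi_i$ had rank less than $b$ on $K$, the $r$ points ending at the $b$th point of block $i$ would yield one root more than we have counted. This is impossible. Finally, the intersection is projective and lies in the affine cell $\{\deg K=I\}$, so it is finite.

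The varieties are Schubert varieties. The class of $\Omega_\infty$ is dual to the Schubert class of $\alpha(I)$, that of $\Omega_0$ is the Schubert class of $\alpha(J)$, and that of $\Omega_i$ is the Schubert class of $\rho$. Their codimensions add up to $r(w-r)$. By statement 1, they meet in a finite set and are smooth at each of its points. Each intersection multiplicity is therefore the dimension of the local algebra, and their sum is the stated Littlewood–Richardson number (Fulton 1998, Sections 8.2 and 14.7). ∎

We now chain many of these problems together in one network. The degeneration in the proof is modelled on limit linear series (Eisenbud and Harris 1986). The use of Schubert calculus to count weights in a linear system goes back to work on pole placement (Brockett and Byrnes 1981).

**Theorem 2.2** *Let $m\ge2$, $b\ge1$, and $\kappa\ge1$ be integers, and set $r=mb$ and $w=(\kappa+2)r$. There is a network with the following properties, the implied constants being absolute.*

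1. *It has $r$ inputs, $(\kappa+1)r$ outputs, and $(\kappa+1)r^2$ free edges.*
2. *Its width is $O(w)$, its height is $O(\kappa m\log w)$, and each node meets at most four fixed edges.*
3. *For some $M$, the system $T(x)=M$ has at least $(m/2e)^{\kappa r^2}$ simple solutions.*

*Proof.* **The stages.** Tile a rectangle of $r$ rows and $\kappa r$ columns by $b\times b$ squares, indexed by $(i,j)$ with $1\le i\le m$ and $1\le j\le\kappa m$. Set $q=(\kappa+1)m-1$. For $0\le k\le q$, let $\mu^k$ be the partition formed by the squares with $i+j-1\le k$, and set
$$I_k=\{\mu^k_j+2r-j:1\le j\le r\}.$$
Thus $I_0=\{r,\dots,2r-1\}$ and $I_q=\{w-r,\dots,w-1\}$. For $k\ge1$, let $\ell_k$ be the number of squares with $i+j-1=k$. Set $h_k=\ell_kb\le r$, and let $J_k$ be $I_k$ with $h_k$ subtracted from each element. Then
$$\textstyle\sum I_{k-1}-\sum J_k=\ell_kb(r-b),$$
so Lemma 2.1 applies to $I_{k-1}$, $J_k$, and $\ell_k$. Let $R_k$ be the number in its second statement.

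Write $\square$ for the $b\times b$ partition. We have $V_\rho=V_\square^*\otimes\det^b$. Moreover $\alpha(I_{k-1})$ is $\mu^{k-1}$ with $r$ added to each part, and $\alpha(J_k)$ is $\mu^k$ with $r-h_k$ added to each part. The powers of $\det$ cancel, and so $R_k$ is the multiplicity of $V_{\mu^k}$ in $V_{\mu^{k-1}}\otimes V_\square^{\otimes\ell_k}$.

The skew diagram $\mu^k/\mu^{k-1}$ consists of $\ell_k$ squares that share no row or column. In terms of Schur functions and their usual inner product (Macdonald 1995, Chapter I), this gives
$$R_k=\langle s_\square^{\ell_k},s_\square^{\ell_k}\rangle.$$
In the power-sum expansion of $s_\square$, the coefficient of $p_1^{b^2}$ is the reciprocal of the product of the hook lengths. These have mean $b$, so the coefficient is at least $b^{-b^2}$. The power-sum basis is orthogonal, and $\langle p_1^d,p_1^d\rangle=d!$. Hence
$$R_k\ \ge\ (\ell_kb^2)!\;b^{-2\ell_kb^2}\ \ge\ (\ell_k/e)^{\ell_kb^2}.$$
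The $\ell_k$ have sum $\kappa m^2$ and mean at least $m/2$. By the convexity of $\ell\log\ell$,
$$\prod_kR_k\ \ge\ (m/2e)^{\kappa r^2}.\tag{2}$$

**The equations.** Stage $k$ has its own unknown $b\times b$ matrices $X_{k1},\dots,X_{k\ell_k}$. It applies to $f=\sum f_pt^p$ the linear map $g_k:\mathbb C^w\to\mathbb C^w$ given by
$$g_kf=\bigl(\psi_1f+X_{k1}\varphi_1f,\ \dots,\ \psi_{\ell_k}f+X_{k\ell_k}\varphi_{\ell_k}f,\ f_0,\dots,f_{w-h_k-1}\bigr).$$

Let $\tau$ be a parameter. For $0\le k\le q$, define matrices $A_k$ and $B_k$ with rows $p\in\{0,\dots,w-1\}$ and columns $i\in I_k$. In both, the rows in $I_k$ form the identity. For $p\notin I_k$, the entries are given in terms of unknowns $z^k_{pi}$ as follows.

| | $p<i$ | $p>i$ |
|---|---|---|
| $(A_k)_{pi}$ | $z^k_{pi}$ | $\tau^{p-i}z^k_{pi}$ |
| $(B_k)_{pi}$ | $\tau^{i-p}z^k_{pi}$ | $z^k_{pi}$ |

We set $z^0_{pi}=0$ for $p>i$, and we set every $z^q_{pi}$ to $0$. Thus $A_0$ has $r^2$ unknown entries and does not involve $\tau$. With $\Delta=\operatorname{diag}(\tau^p)$, we have
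$$\Delta B_k=A_k\operatorname{diag}(\tau^i)_{i\in I_k}.\tag{3}$$

Introduce unknown $r\times r$ matrices $U_k$, and consider the system
$$g_kA_{k-1}=B_kU_k\qquad(1\le k\le q).\tag{4}$$
It has $qwr$ equations. The number of unknowns is $\kappa r^2+r^2+(q-1)r(w-r)+qr^2$, which is also $qwr$.

**The solutions at $\tau=0$.** Here the $k$th equation involves only the $X_{ki}$, the matrix $U_k$, the $z^{k-1}_{pi}$ with $p<i$, and the $z^k_{pi}$ with $p>i$. So the $q$ equations have disjoint unknowns.

The column space $K$ of $A_{k-1}$ ranges isomorphically over the cell $\{\deg K=I_{k-1}\}$, which is open in $\Omega_\infty$. We examine the $k$th equation near a subspace $K$ supplied by Lemma 2.1. Its entries fall into four groups.

- The rows in $I_k$ say that $U_k$ is the submatrix of $A_{k-1}$ on the rows $J_k$. This is invertible, since $\operatorname{ord}K=J_k$. We multiply the remaining rows on the right by $U_k^{-1}$.
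- The remaining entries $(p,i)$ with $p>i$ then determine the $z^k_{pi}$.
- Those with $h_k\le p<i$ say that the entry $(p-h_k,i)$ of $A_{k-1}U_k^{-1}$ is zero. These are the linear equations of $\Omega_0$ in the chart of the Grassmannian where the rows $J_k$ form the identity.
- The first $h_k$ rows of $B_k$ vanish, because $h_k\le r\le\min I_k$. So these rows say that $(\psi_i+X_{ki}\varphi_i)A_{k-1}=0$ for each $i\le\ell_k$. Since $\varphi_iA_{k-1}$ has rank $b$, some $b$ columns determine $X_{ki}$. The other columns say that a $b\times(r-b)$ Schur complement vanishes, and these are the local equations of the smooth variety $\Omega_i$.

After these eliminations we have the local algebra of Lemma 2.1. Hence at $\tau=0$ the system (4) has isolated solutions, with every $U_k$ invertible, of total multiplicity $\prod R_k$. The same is then true for a sufficiently small $\tau\ne0$, which we now fix.

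**The solutions at $\tau\ne0$.** As long as the $U_k$ are invertible, the first $q-1$ equations successively express $U_k$ and $z^k$ as holomorphic functions of $x=(z^0,X)$. By (3), $A_k$ is then $\Delta g_kA_{k-1}$ times an invertible matrix. The last equation determines $U_q$ and says that the first $w-r$ rows of $g_qA_{q-1}$ vanish. Set
$$T(x)=\text{the first }w-r\text{ rows of }\ g_q\Delta g_{q-1}\Delta\cdots\Delta g_1A_0.$$
We have shown that $T(x)=0$ has isolated solutions of total multiplicity at least $\prod R_k$. Taking $M$ small and generic, we obtain statement 3 from (2).

**The network.** It remains to realize $T$ by path sums. Call a constant matrix *sparse* if it has at most two nonzero entries in each row and column. A sparse matrix is one level of fixed edges.

The evaluations in $g_k$ form the matrix $(2^{jp})$, with $0\le j<2h_k$ and $0\le p<w$. Following Bluestein (1970), write
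$$2^{jp}=2^{j^2/2}\,2^{-(j-p)^2/2}\,2^{p^2/2}.$$
The middle factor is a Toeplitz matrix, and so is a submatrix of a circulant whose order is a power of two at most $4w$. A circulant is diagonalized by the discrete Fourier transform. The fast Fourier transform therefore writes $(2^{jp})$ as a product of $O(\log w)$ sparse matrices of order $O(w)$.

To apply $g_k$, duplicate $f$, and evaluate one copy in this way while carrying the other along fixed edges of weight $1$. Then send each $\varphi_if$ through the $b^2$ free edges of $X_{ki}$. Meanwhile carry $\psi_if$ to the same nodes, and carry the coefficients of $f$ forward, along paths of two fixed edges. The matrix $A_0$ is realized in the same way by $r^2$ free edges and $r$ paths of two fixed edges. The matrix $\Delta$ and the final projection are sparse. There are $q\le2\kappa m$ stages, so statements 1 and 2 follow. ∎

We will need one further path sum that tells the solutions apart.

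**Corollary 2.3** *The network of Theorem 2.2 can be given one extra input and one extra output so that the path sum $\theta(x)$ between them takes distinct values at the simple solutions of $T(x)=M$. The free edges, the path sums $T$ between the other inputs and outputs, and the bounds $O(w)$ and $O(\kappa m\log w)$ are unchanged. Each node meets at most six fixed edges.*

*Proof.* Let $W$ be the width, and set $d=\lceil\log_2W\rceil$. Prolong each input backward and each output forward by $d+1$ fixed edges. From the extra input, branch by a binary tree of depth $d$ into $W$ parallel paths that run alongside the old network. Add $W$ further parallel paths that merge by such a tree into the extra output. Give all these edges weight $1$.

If $v$ is the $j$th old node of its height, add a fixed edge of weight $\xi_v$ to $v$ from the $j$th path of the first family. Add also a fixed edge of weight $\eta_v$ from $v$ to the $j$th path of the second family. No new path joins an old input to an old output, and
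$$\theta(x)=\sum_{u,v\text{ old}}\xi_u\,P(u,v)\,\eta_v.$$
The matrix $(P(u,v))$ is the inverse of the identity minus the matrix of old weights, so it determines $x$. Generic $\xi$ and $\eta$ therefore separate any finite set of values of $x$. ∎

## 3 Covariance Structures

By a *covariance structure* we mean a directed acyclic graph $G$ with a distinct symbol $\lambda_{uv}$ on each edge, a distinct symbol $\omega_v$ on each node, and $n$ nodes designated as *measured*. The other nodes are *latent*. This is the notion of Shafer, Kogan, and Spirtes (1995), except that we absorb their error nodes into the symbols $\omega_v$. The *depth* of $G$ is the number of edges in its longest directed path. We set
$$\sigma(u,v)=\sum_s\omega_sP(s,u)P(s,v).\tag{5}$$

Let $N=n(n+1)/2$. The polynomials $\sigma(u,v)$, for measured $u$ and $v$, define a map from the complex values of the symbols to $\mathbb C^N$. The Zariski closure of its image is an irreducible variety $\mathcal V(G)$. A *constraint* is a nonzero polynomial that vanishes on $\mathcal V(G)$. Since (5) has integer coefficients, the ideal of $\mathcal V(G)$ is generated by polynomials with rational coefficients, and allowing complex coefficients does not change the least degree.

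Suppose we are given a network with $\nu$ nodes, each meeting at most six fixed edges. Suppose its inputs and outputs carry *labels*, with no label used more than $Q$ times. We will make the nodes latent and the labels measured. To control the weights on the fixed edges, we will give each node three measured children, as in the three-indicator rule of factor analysis (Bollen 1989). These children must be shared, since $\nu$ will be much larger than $n$.

Give each node $v$ three *slots* $(v,1),(v,2),(v,3)$. Call two distinct slots *adjacent* if their nodes are equal or are joined by a fixed edge. The following lemma is a variant of the known bounds for harmonious colorings (McDiarmid and Luo 1991).

**Lemma 3.1** *The slots can be colored with $O(\sqrt\nu+Q)$ colors so that the following statements hold.*

1. *Adjacent slots have different colors, and each unordered pair of colors occurs on at most one pair of adjacent slots.*
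2. *Distinct slots whose nodes have the same label have different colors.*

*Proof.* A slot has at most $20$ neighbors. Color the slots one at a time, using each color at most $s=\lceil\sqrt\nu\rceil$ times. At each step, exclude the following colors.

- The exhausted colors: at most $3s$.
- The colors of slots within distance two: at most $400$.
- The colors already paired, on adjacent slots, with the color of a neighbor: at most $400s$.
- The colors forbidden by statement 2: at most $3Q$.

Any other color preserves both statements. ∎

Call a pair $\pi$ of distinct labels *clean* if, whenever its two labels occur at nodes in one connected component of the network, one of these nodes is an input and the other an output. Let $T_\pi(x)$ be the sum of $P(u,v)$ over the inputs $u$ and outputs $v$ whose labels form the pair $\pi$.

**Theorem 3.2** *Suppose the labelled network has height $H$ and uses $n'$ labels. Let $S$ be a set of clean pairs, as many as there are free edges, and let $\pi_0$ be another clean pair. Suppose a system $T_\pi(x)=M_\pi$, $\pi\in S$, has $R\ge1$ simple solutions at which $T_{\pi_0}$ takes distinct values. Then for every $n\ge n'+C_1(\sqrt\nu+Q)$, where $C_1$ is an absolute constant, there is a covariance structure $G$ with the following properties.*

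1. *It has $n$ measured nodes, at most $\nu+\binom n2-|S|$ latent nodes, and depth at most $H+1$.*
2. *Its constraints are the nonzero multiples of one irreducible polynomial $F$. This polynomial involves no $\sigma(u,u)$ and has degree at least $R$.*

*Proof.* We first build a structure $G_0$. Its latent part is the graph of the network, with a symbol on every edge, fixed or free. Its measured nodes are the labels, the colors of Lemma 3.1, and enough isolated nodes to make $n$. For each slot $(v,i)$, add an edge with symbol $a_{vi}$ from $v$ to the color of the slot. For each labelled $v$, add an edge with symbol $a_{v0}$ from $v$ to its label.

The measured nodes have no children, so their symbols $\omega$ do not occur in $\sigma(u,v)$ for distinct measured $u$ and $v$. By rescaling the latent nodes, we may set $\omega_v=1$ for all latent $v$ without changing $\mathcal V(G_0)$.

Substitute $\lambda_{uv}=\varepsilon y_{uv}$ on fixed edges and $\lambda_{uv}=\varepsilon^2y_{uv}$ on free edges. For latent $u$ and $v$, equation (5) gives
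$$\sigma(u,v)=\begin{cases}1+O(\varepsilon^2)&\text{if }u=v,\\ \varepsilon y_{uv}+O(\varepsilon^2)&\text{if }u\to v\text{ is a fixed edge},\\ O(\varepsilon^2)&\text{if }u\ne v\text{ and no fixed edge joins them.}\end{cases}$$
Here $O(\varepsilon^2)$ means a polynomial divisible by $\varepsilon^2$. If $u$ is an input and $v$ an output, then $\sigma(u,v)$ is exactly $\varepsilon^H$ times the path sum computed with the weights $y$. If $u$ and $v$ lie in different components of the network, then $\sigma(u,v)=0$.

We select the pairs of measured nodes shown in the table. For each, $\sigma$ is divisible by the stated power of $\varepsilon$, and the last column gives the quotient at $\varepsilon=0$.

| Selected pair | Power | Quotient at $\varepsilon=0$ |
|---|---|---|
| colors of $(v,i)$ and $(v,j)$, for each $v$ and $i<j$ | $1$ | $a_{vi}a_{vj}$ |
| colors of $(u,1)$ and $(v,1)$, for each fixed edge $u\to v$ | $\varepsilon$ | $a_{u1}a_{v1}y_{uv}$ |
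| label of $v$ and color of $(v,1)$, for each labelled $v$ | $1$ | $a_{v0}a_{v1}$ |
| each $\pi\in S$ | $\varepsilon^H$ | $\sum a_{u0}a_{v0}P(u,v)$ |

In the first two rows, statement 1 of Lemma 3.1 excludes any other contribution. In the third, statement 2 does so. In the fourth, which uses cleanness, the sum has the same range as the one defining $T_\pi$, and $P$ uses the weights $y$. The formula in the fourth row also holds for $\pi_0$. By Lemma 3.1 the selected pairs are distinct. Their number $p$ equals the number of edges of $G_0$.

Set the quotients in the four rows equal, respectively, to $1$, to the number on the fixed edge, to $1$, and to $M_\pi$. At $\varepsilon=0$ this system has $R$ solutions in which every $a$ is $1$, the fixed edges carry their numbers, and the free edges carry one of the given solutions $x$.

These solutions are simple, because the Jacobian is block triangular. The first row of the table gives, for each $v$, a block of determinant $\pm2$ in $a_{v1},a_{v2},a_{v3}$. The second and third rows give identity blocks in the weights of the fixed edges and in the $a_{v0}$. The fourth gives the Jacobian of $(T_\pi)_{\pi\in S}$.

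By the implicit function theorem, the $R$ simple solutions persist for a small $\varepsilon\ne0$, and $\sigma(\pi_0)$ takes distinct values at them. For this $\varepsilon$, our substitutions and divisions are invertible linear changes of coordinates. By the inverse function theorem, there is then a nonempty open set of values of the $p$ selected coordinates over each of which $\sigma(\pi_0)$ takes at least $R$ values.

Let $\mathcal W\subset\mathbb C^{p+1}$ be the closure of the image of the selected coordinates together with $\sigma(\pi_0)$. It is irreducible, it is parametrized by $p$ symbols, and its projection to $\mathbb C^p$ contains an open set. So it is a hypersurface, with an irreducible equation $F$. At some point of the open set, $F$ restricts to a nonzero polynomial in $\sigma(\pi_0)$. That polynomial has at least $R$ roots, so $\deg F\ge R$.

Finally, for each pair of distinct measured nodes that is neither selected nor $\pi_0$, add a new latent node whose only edges go to those two nodes. Call the result $G$. This leaves the coordinates of $\mathcal W$ unchanged and adds an independent arbitrary term to every other off-diagonal coordinate. The symbols $\omega$ of the measured nodes do the same on the diagonal. Hence $\mathcal V(G)=\mathcal W\times\mathbb C^{N-p-1}$, whose ideal is generated by $F$. ∎

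We turn to the upper bound. Define the degree of a closed algebraic set as the sum of the degrees of its irreducible components. We use three facts from Heintz (1983). The degree of an intersection is at most the product of the degrees. Passing to the closure of a linear image does not increase the degree. An irreducible variety of degree $\delta$ is the common zero set of polynomials of degree at most $\delta$.

The following argument is in the manner of Strassen's (1973) degree bound, with all the products that involve one symbol treated together.

**Theorem 3.3** *Suppose $G$ has $n$ measured nodes and depth at most $L$, and $\mathcal V(G)$ has dimension $d<N$. Then $\mathcal V(G)$ is the common zero set of constraints of degree at most $(2\min(n,L)+1)^d$.*

*Proof.* It suffices to bound the degree of $\mathcal V(G)$. Choose a point where the Jacobian of the parametrization has rank $d$, and choose $d$ symbols whose columns are independent there. Fix the other symbols at their values at this point. The resulting map $\Phi:\mathbb C^d\to\mathcal V(G)$ has dense image.

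By (5), the coordinates of $\Phi$ have degree at most $2L+1$. A generic affine subspace of codimension $d$ meets $\mathcal V(G)$ in $\deg\mathcal V(G)$ points, all in the image of $\Phi$. Its preimage has at least that many components, and is cut out by $d$ equations of degree at most $2L+1$. So $\deg\mathcal V(G)\le(2L+1)^d$.

For the other bound, attach to each node $v$ the vectors $y_v=(P(v,i))_i$ and $z_v=(\sigma(v,i))_i$, where $i$ ranges over the measured nodes. By acyclicity they are the unique solution of
$$y_v=(\delta_{vi})_i+\sum_{v\to u}\lambda_{vu}y_u,\qquad z_v=\omega_vy_v+\sum_{u\to v}\lambda_{uv}z_u.$$
Each of the $d$ chosen symbols $\gamma$ multiplies a vector $a$ of $k\le2n$ unknowns. This vector is $(y_v,z_u)$ for $\lambda_{uv}$, and $y_v$ for $\omega_v$. Replace the product $\gamma a$ by a new vector $a'$. The equations become affine-linear, subject to $d$ conditions of the form $a'=\gamma a$.

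The variety $\{a'=\gamma a\}$ has degree $k+1$. Indeed, $k+1$ generic affine equations on it take the form $(M_0+\gamma M_1)\binom1a=0$, with generic matrices of order $k+1$, and this has $k+1$ solutions. So the whole solution set has degree at most $(2n+1)^d$. A linear projection maps it onto the image of $\Phi$. ∎

## 4 Application to Statistical Inference

Now read $\lambda_{uv}$ as the coefficient of $u$ in the equation for $v$, and $\omega_v$ as the variance of the error in that equation. Each variable $v$ is the sum over $s$ of $P(s,v)$ times the error at $s$, so (5) is the covariance of $u$ and $v$. Real coefficients and positive variances are Zariski dense among all values of the symbols. The constraints of Section 3 are therefore exactly the structural constraints of the model. The complex weights used in the proofs served only to find the degree.

**Theorem 4.1** *There is an absolute constant $C$ such that the following holds for all large $n$ and all integers $m$ with $6\le m\le n/\lceil\log n\rceil^6$. There is a recursive linear model with uncorrelated errors, $n$ measured variables, at most $Cn^2/\log n$ latent variables, and depth at most $Cm\log^2n$, whose structural constraints are the nonzero multiples of one irreducible polynomial $F$ with*
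$$\deg F\ \ge\ (m/C)^{n^2/2}.$$

*Proof.* Let $C_0$ be a positive constant to be chosen, and set
$$\kappa=\lceil\log n\rceil,\qquad b=\left\lfloor\frac{n}{m(\kappa+1)(\kappa+C_0)}\right\rfloor,\qquad r=mb.$$
Since $n/m\ge\kappa^6$, for large $n$ we have $b\ge\kappa$. Thus $r\le n/\kappa^2$ and $r=(1-O(1/\kappa))\,n/\kappa^2$.

Take $\kappa$ groups of labels, each made of $\kappa+1$ blocks of $r$ labels, and take two further labels $Y_0$ and $Y_1$. For every two groups, and every block of the earlier group, take a separate copy of the network of Corollary 2.3. Label its $r$ ordinary inputs bijectively by that block, and its $(\kappa+1)r$ ordinary outputs bijectively by the later group. Label its extra input $Y_0$ and its extra output $Y_1$. We apply Theorem 3.2 to the disjoint union of the copies.

There are $Q=(\kappa+1)\binom\kappa2\le\kappa^3$ copies, and a label occurs at most once in each. Each copy has width $O(n/\kappa)$ and height $O(m\kappa^2)$. So the total number of nodes is
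$$\nu=O(\kappa^4mn)=O(n^2/\kappa^2),$$
with a constant independent of $C_0$. Hence $C_1(\sqrt\nu+Q)=O(n/\kappa)$, again independently of $C_0$. The number $n'$ of labels satisfies
$$n-n'\ \ge\ \frac{C_0n}{\kappa+C_0}-2.$$
We can therefore fix $C_0$ so that $n\ge n'+C_1(\sqrt\nu+Q)$ for all large $n$.

Let $S$ consist of the pairs of labels from different groups, and let $\pi_0=\{Y_0,Y_1\}$. The two labels of a pair in $S$ occur together in exactly one copy, at an input and an output. So these pairs are clean, as is $\pi_0$. The $T_\pi$ with $\pi\in S$ are the entries of the $Q$ matrices $T$, and their number equals the number of free edges.

Setting each matrix equal to $M$, we obtain a system with at least $(m/2e)^{Q\kappa r^2}$ simple solutions $(x_1,\dots,x_Q)$. In the $j$th copy, multiply the weights on the edges leaving the extra input by a generic number $c_j$. Then $T_{\pi_0}=\sum_jc_j\theta(x_j)$ takes distinct values at these solutions.

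Both $|S|$ and $Q\kappa r^2$ are $(1-O(1/\kappa))\,n^2/2$. Theorem 3.2 now gives the stated bounds on the depth and the number of latent variables. Since $1\le m/2e\le n$, we have $(m/2e)^{O(1/\kappa)}=O(1)$, which gives the bound on $\deg F$. ∎

Nothing is gained by using correlations, as is customary for tetrads. The model is invariant under rescaling the measured variables, so its correlation matrices satisfy $F=0$. They form a set of dimension $N-1-n=\binom n2-1$, and so are Zariski dense in that irreducible hypersurface of the off-diagonal coordinates. Every polynomial constraint on the correlations is thus a multiple of $F$.

Let $D(n,L)$ be defined like $D(n)$, but over models of depth at most $L$. Theorems 3.3 and 4.1 together give our main result.

**Theorem 4.2** *For recursive linear models with uncorrelated errors, $n$ measured variables, and arbitrary latent variables, the following statements hold.*

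1. *For an absolute constant $C$ and all large $n$,*
$$\left(\frac{n}{C\log^6 n}\right)^{n^2/2}\le D(n)\le(2n+1)^{n(n+1)/2}.$$
2. *If $L=L(n)$ satisfies $\log L/\log\log n\to\infty$, then*
$$D(n,L)=\min(n,L)^{(1/2+o(1))n^2}.$$

*Proof.* The upper bounds follow from Theorem 3.3. For the lower bound in statement 1, take the largest $m$ allowed in Theorem 4.1. For statement 2, take the largest allowed $m$ for which the depth bound of that theorem is at most $L$. Then $\log m\ge\log\min(n,L)-O(\log\log n)$. ∎

The more familiar classes of models fall well short of this. A factor analysis model has depth one, so Theorem 3.3 bounds its least degree by $3^N$. Consider next an acyclic mixed graph on $n$ measured variables, with coefficient matrix $\Lambda$ and covariance matrix $\Sigma$. Its variety is the closure of a linear projection of the set of pairs $(\Lambda,\Sigma)$ at which certain off-diagonal entries of $(I-\Lambda)^{\mathsf T}\Sigma(I-\Lambda)$ vanish. These are at most $\binom n2$ equations of degree at most three, so the least degree is at most $3^{\binom n2}$.

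Theorem 4.1 also limits the forms in which a constraint can be written. Say that a covariance or a constant has *nesting depth* $0$. Say that a determinant of order at most $n$ has nesting depth at most $k+1$ if its entries have nesting depth at most $k$.

**Corollary 4.3** *For all large $n$, there is a recursive linear model with $n$ measured and $O(n^2/\log n)$ latent variables that has structural constraints, and for which the following statements hold.*

1. *No minor of the measured covariance matrix vanishes structurally. In particular, no tetrad difference or partial correlation does.*
2. *If a structural constraint is the determinant of a matrix of covariances and constants, that matrix has order at least $n^{(1/2-o(1))n^2}$.*
3. *If a structural constraint has nesting depth at most $k$, then $k\ge(1/2-o(1))n^2$.*
4. *Every division-free straight-line program that computes a structural constraint from the covariances uses at least $(1/2-o(1))n^2\log_2n$ multiplications.*

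*Proof.* Take the largest $m$ in Theorem 4.1. A minor has degree at most $n$, and a determinant of order $k$ in covariances and constants has degree at most $k$. Nesting depth $k$ gives degree at most $n^k$, and $k$ multiplications give degree at most $2^k$. ∎

## 5 Conclusion

The search strategy of Shafer, Kogan, and Spirtes (1995) compares the constraints that a model entails with those that pass a test. Theorem 4.2 says how large a degree makes this comparison complete. Constraints of degree at most $(2n+1)^{n(n+1)/2}$ determine the variety of every model with $n$ measured variables, however many latent variables it has. On the other hand, for fixed $\epsilon>0$ and large $n$, constraints of degree at most $n^{(1/2-\epsilon)n^2}$ cannot tell some constrained model from one with no constraints at all, even when the covariances are known exactly.

These are worst-case statements about exact polynomial equalities. They do not address inequality constraints, approximate constraints, or tests that fit the parameters directly. They indicate that a search based on explicit equalities of manageable degree must restrict the latent structure, and the second part of Theorem 4.2 measures the effect of one such restriction.

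We have not determined whether the factor $\log^6n$ in the lower bound can be removed. Nor have we determined the exponent when the depth is bounded by a fixed power of $\log n$.

## References

Bluestein, L. I. (1970). A linear filtering approach to the computation of discrete Fourier transform. *IEEE Transactions on Audio and Electroacoustics* 18, 451–455.

Bollen, K. A. (1989). *Structural Equations with Latent Variables*. Wiley.

Brockett, R. W., and Byrnes, C. I. (1981). Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint. *IEEE Transactions on Automatic Control* 26, 271–284.

Drton, M., Robeva, E., and Weihs, L. (2020). Nested covariance determinants and restricted trek separation in Gaussian graphical models. *Bernoulli* 26, 2503–2540.

Drton, M., Sturmfels, B., and Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probability Theory and Related Fields* 138, 463–493.

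Eisenbud, D., and Harris, J. (1983). Divisors on general curves and cuspidal rational curves. *Inventiones Mathematicae* 74, 371–418.

Eisenbud, D., and Harris, J. (1986). Limit linear series: basic theory. *Inventiones Mathematicae* 85, 337–371.

Fulton, W. (1998). *Intersection Theory*, 2nd ed. Springer.

Griffiths, P., and Harris, J. (1978). *Principles of Algebraic Geometry*. Wiley.

Guruswami, V., and Kopparty, S. (2016). Explicit subspace designs. *Combinatorica* 36, 161–185.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science* 24, 239–277.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press.

McDiarmid, C., and Luo, X. (1991). Upper bounds for harmonious colorings. *Journal of Graph Theory* 15, 629–636.

Shafer, G., Kogan, A., and Spirtes, P. (1995). A generalization of the tetrad representation theorem. *Fifth International Workshop on Artificial Intelligence and Statistics*.

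Spirtes, P., Glymour, C., and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

Strassen, V. (1973). Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik* 20, 238–251.

Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38, 1665–1685.

van Ommen, T. (2024). Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. *Uncertainty in Artificial Intelligence*. arXiv:2406.09049.

van Ommen, T., and Drton, M. (2022). Graphical representations for algebraic constraints of linear structural equations models. *Probabilistic Graphical Models*. arXiv:2208.00926.
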